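# Stable stationary states of the Allen-Cahn variational inequality with a mass constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the stable stationary states, which include all local minimizers, of the Ginzburg-Landau energy with obstacle potential and prescribed mass in a rectangle. For each rectangle and each mass, and for sufficiently small interface width $\varepsilon$, they are exactly the parallel straight interfaces with sine profile and those discs, half discs and quarter discs with Bessel profile that fit into the domain. No energy bound is assumed. The smallness condition is uniform in the mass and the aspect ratio, except in windows of masses of width $o(\varepsilon)$ where a droplet grazes the opposite wall. We show that non-explicit local minimizers of this kind exist. For boxes in any dimension and for every $\varepsilon$ we prove a monotonicity and symmetry theorem.

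**Key words:** Allen-Cahn variational inequality, mass constraint, obstacle potential, stable solutions, symmetry.

**AMS subject classification.** 35B35, 35B06, 35J86, 35R35, 82C26

## 1 Introduction

Phase separation in a bounded domain $\Omega\subset\mathbb R^d$ is often modelled by the energy

$$E(u)=\int_\Omega\Big(\frac{\gamma\varepsilon}{2}|\nabla u|^2+\frac{\gamma}{2\varepsilon}(1-u^2)\Big)dx$$

on the set

$$\mathcal K_m=\Big\{u\in H^1(\Omega):\ |u|\le1,\ \int_\Omega u=m|\Omega|\Big\},$$

where $\gamma,\varepsilon>0$ and $m\in(-1,1)$. Its $L^2$-gradient flow is the non-local Allen-Cahn variational inequality

$$\tfrac{\varepsilon^2}{\gamma}(\partial_tu,\chi-u)+\varepsilon^2(\nabla u,\nabla(\chi-u))-(u,\chi-u)\ge0\quad\text{for all }\chi\in\mathcal K_m .\tag{1}$$

The Cahn-Hilliard flow of $E$ has the same stationary states.

Blank, Garcke, Sarbu and Styles [2] developed a primal-dual active set method for (1). In a square, starting from random values between $-0.1$ and $0.1$, they report three possible final shapes: a circle, a quarter circle in a corner, and a straight line. We determine all stable shapes, at positive $\varepsilon$.

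For a stationary state $u$ we call $\mathcal I=\{x\in\overline\Omega:|u(x)|<1\}$ the interface. Let $V$ be the closure in $H^1(\Omega)$ of the functions with compact support in $\mathcal I$. These need not vanish on $\partial\Omega$. We study the following problem.

$(\mathbf S_m)$ *Find all time-independent solutions $u\in\mathcal K_m$ of (1) such that*

$$Q(w):=\int_\Omega\big(\varepsilon^2|\nabla w|^2-w^2\big)\ge0\quad\text{for all }w\in V\text{ with }\int_\Omega w=0.\tag{2}$$

We call these solutions *stable states*. Every local minimizer of $E$ on $\mathcal K_m$ is one. Condition (2) says that the Poincaré constant of the interface is at most $\varepsilon^2$. This is the continuous version of the condition under which the time step restriction in [2, Theorem 4.2] disappears.

In one dimension the problem is well understood, see Carr, Gurtin and Slemrod [4] for smooth potentials and Blowey and Elliott [3] for the obstacle potential. In higher dimensions most results concern smooth potentials. Without a mass constraint, stable states in convex domains are constant [5, 15]. With the constraint, Gurtin and Matano [10] obtained qualitative properties of minimizers, and Sternberg and Zumbrun [17] proved connectivity results in strictly convex domains. Kielhöfer [12] constructed branches of solutions in rectangles. Choksi and Sternberg [7] classified the stable sharp interfaces on the two-dimensional torus and constructed stable diffuse ones. Other work describes limits of stable states of bounded energy as $\varepsilon\to0$ [18, 13], or stable entire solutions [6]. To our knowledge, a complete list of the mass-constrained stable states in a rectangle at small positive $\varepsilon$ has not been given for any double-well potential.

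In Section 2 we describe two explicit families, lamellar states and droplets, and show that they are stable. In Section 3 we prove that in a box of any dimension, and for any $\varepsilon$, a stable state is either lamellar or monotone in suitable Cartesian and radial variables.

The main result is Theorem 4.1. If $\varepsilon$ is less than a universal multiple of the shorter side of a rectangle, then every stable state is explicit or is close to a droplet which just touches the opposite wall. The second alternative confines the mass to windows of width $o(\varepsilon)$.

In Section 5 we deduce that for every fixed mass only the explicit states remain when $\varepsilon$ is small. In a square with $|m|\le1-\pi/4$ these are the three shapes seen in [2], except that the straight line may be repeated. For $|m|>1-\pi/4$ half discs appear as well. We also show that the exceptional states exist.

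Several classical tools enter the proofs:

- derivatives of $u$ as test functions [5, 15, 14], and moving planes [1];
- the inequality of Sternberg and Zumbrun [17], Modica's function [16], and balancing in the manner of Hersch [11];
- Hamiltonian identities [8].

A relation between total curvature and the Bernoulli function, similar to the one in Lemma 4.3, is used for steady Euler flows in [9]. Our key step is an anisotropically rescaled form of the stability inequality. It bounds the oscillation of Modica's function linearly in a single partial derivative of $u$.

## 2 Explicit stationary states

Throughout, $\Omega$ is a box. Let $u$ be stationary. By [2, Theorem 2.1 and Remark 2.1], $u\in H^2(\Omega)$ and there are multipliers $\lambda\in\mathbb R$ and $\mu$ with $\varepsilon^2\Delta u+u+\lambda=\mu$, where $\mu=0$ on $\mathcal I$. Since $\Delta u=0$ a.e. on $\{|u|=1\}$, we have

$$\varepsilon^2\Delta u=-(u+\lambda)\mathbf 1_{\mathcal I},\qquad \partial_\nu u=0,\qquad \mu=(u+\lambda)\mathbf 1_{\{|u|=1\}}.\tag{3}$$

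Integration gives $|\lambda|<1$. Hence $\mu$ is a nondecreasing function of $u$ and does not vanish on the *contact sets* $\{u=\pm1\}$.

We extend $u$ to $\mathbb R^d$ by even reflections. The extension satisfies the differential equation in (3), belongs to $W^{2,p}_{loc}$ for all $p<\infty$, and is analytic where $|u|<1$. In all proofs we rescale space and time so that $\varepsilon=\gamma=1$, unless stated otherwise. We write $Q(\cdot,\cdot)$ for the bilinear form of $Q$.

Let $S(t)=\sin t$ for $|t|\le\pi/2$ and $S(t)=\operatorname{sign}t$ otherwise. A *front* is a slab $\{|x_i-c|<\pi\varepsilon/2\}$, lying between the two faces orthogonal to the $x_i$-axis, on which $u=\pm S((x_i-c)/\varepsilon)$. A state is *lamellar* if its interface is a union of disjoint parallel fronts. In this case $\lambda=0$.

Now let $d=2$. The nonincreasing radial solutions $U(\rho)$ of (3) which equal $-1$ at infinity are as follows, for $\varepsilon=1$. Let $j$ be the first positive zero of the Bessel function $J_1$.

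- For $0<c\le2/(1-J_0(j))$ take $U=-1+c(J_0(\rho)-J_0(j))$ on $[R_1,R_2]=[0,j]$.
- For $R_1>0$ take $U+\lambda=c\,(J_1(R_1)Y_0(\rho)-Y_1(R_1)J_0(\rho))$ on $[R_1,R_2]$. Here $R_2$ is the next critical point after $R_1$, and $c,\lambda$ are determined by $U(R_1)=1$ and $U(R_2)=-1$.

In both cases $U=1$ for $\rho<R_1$ and $U=-1$ for $\rho>R_2$. Sturm's theorems, applied to $U'$, show that $R_2$ increases with $R_1$ and that $R_2-R_1$ is bounded.

A *droplet* is a state $\pm U(|x-z_0|/\varepsilon)$ with $z_0\in\overline\Omega$, such that the open disc $B_{\varepsilon R_2}(z_0)$ meets only those sides of $\Omega$ which contain $z_0$. It is a disc, a half disc or a quarter disc. We call lamellar states and droplets *explicit*.

**Lemma 2.1** *Let $d=2$. All explicit states are stable. For each $M>0$ there is exactly one profile $U$ with $\int_{\mathbb R^2}(1+U)=M$.*

*Proof:* On a front the first eigenvalue, with zero values on the two long edges, is $1$. Its eigenfunction is $S'$. This settles the lamellar case.

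For a droplet we reflect across the sides through its centre and use Fourier series in the angle. Norms refer to $L^2((R_1,R_2),\rho\,d\rho)$. The function $g=-U'$ is positive, vanishes at both ends and solves $g''+g'/\rho-g/\rho^2+g=0$. Hence

$$\|f'\|^2+\|f/\rho\|^2\ge\|f\|^2\tag{4}$$

for all $f$ vanishing at both ends, with equality only for multiples of $g$. Thus $Q\ge0$ on all non-radial modes, and its kernel there is spanned by the translations.

Let $w$ be radial with mean zero, and set $f(\rho)=\rho^{-1}\int_{R_1}^\rho w(t)\,t\,dt$. Then $f$ vanishes at both ends and $w=f'+f/\rho$. So (4) gives $\|f\|\le\|w\|$, and

$$\|w\|^2=-\int w'f\rho\,d\rho\le\|w'\|\,\|w\|.$$

Equality forces $w$ to be a multiple of $\Delta U=-(U+\lambda)$, which does not vanish at $R_2$. Therefore $Q(w)>0$ unless $w=0$.

In the first family of profiles the mass is proportional to $c$. In the second, $w=\partial U/\partial R_1$ vanishes at both ends, $\Delta w+w$ is constant, and $w'(R_1)=1+\lambda\ne0$. If $\int w=0$, then $Q(w)=0$, which we have just excluded. So the mass is strictly monotone in $R_1$. It tends to infinity with $R_1$, and the second family joins the first as $R_1\to0$. □

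A lamellar state is called *free* if its fronts have positive distance from each other and from the sides parallel to them. A disc is free if its centre can be moved slightly in every direction so that it remains a droplet. A half disc is free if this holds for both directions along its side. Every quarter disc counts as free.

**Theorem 2.1** *Let $d=2$. Every free explicit state is a local minimizer of $E$ on $\mathcal K_m$ in the $L^2$-topology, and quarter discs are strict local minimizers. A solution of (1) which starts sufficiently close in $H^1$ to a free explicit state converges exponentially in $L^2$ to an explicit state of the same kind.*

*Proof:* Moving the centre, or moving the fronts at fixed mass, gives a finite-dimensional $C^2$-manifold of stationary states $U_p$ in $L^2$, all of the same energy. For a quarter disc it is a point. By the preceding proof, $Q\ge0$ on the mean-free functions which vanish a.e. on the contact sets, and its kernel there is the tangent space.

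For $u\in\mathcal K_m$ near the given state write $u=U_p+w$, with $w$ orthogonal to the tangent space at $U_p$. Let $X=\int|\mu_p||w|$, where $\mu_p$ is the multiplier of $U_p$. There are $c,K>0$ with

$$Q(w)+KX^2\ge c\|w\|_{H^1}^2$$

for all $p$ near the given parameter and all mean-free $w$ orthogonal to the tangent space. Otherwise a sequence of counterexamples, normalized in $H^1$, has a weak limit which vanishes on the contact sets, is orthogonal to the kernel and satisfies $Q\le0$. This limit is zero. Then $Q\to1$ along the sequence, a contradiction.

Since $X$ is small, we get $Q(w)+X/2\ge c\|w\|_{H^1}^2$. Hence

$$H:=E(u)-E(U_p)=\tfrac12Q(w)+X\ge\tfrac c2\|w\|_{H^1}^2 .$$

Along a solution, the choice $\chi=U_p$ in (1) gives $Q(w)+X\le\|\partial_tu\|\,\|w\|$. It follows that $H\le C\|\partial_tu\|^2=-CH'$. Thus $H$ decays exponentially and $\|\partial_tu\|\le-C(\sqrt H)'$. If $H(0)$ is small, the solution stays in the neighbourhood and converges as claimed. □

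## 3 Stable states in a box

In this section $d$ and $\varepsilon$ are arbitrary. The *$i$-faces* are the two faces of $\Omega$ orthogonal to the $x_i$-axis. Truncation shows that every function in $H^1(\Omega)\cap C(\overline\Omega)$ which vanishes outside $\mathcal I$ belongs to $V$.

Let $J$ be a component of $\mathcal I$ and let $w=(\partial_iu)_\pm\mathbf 1_J$. This function vanishes on the $i$-faces. Where it is positive, it solves $\Delta w+w=0$ with Neumann conditions on the other faces. Testing with $\eta^2(w-t)_+$ and letting $t\searrow0$ gives

$$Q(\eta w)=\int_\Omega w^2|\nabla\eta|^2\quad\text{for all Lipschitz functions }\eta.\tag{5}$$

The same identity then holds for $\partial_iu\,\mathbf 1_J$ and $|\partial_iu|\mathbf 1_J$.

**Lemma 3.1** *Let $u$ be stationary and not constant, and let $J$ be a component of $\mathcal I$. If $Q(w)\ge0$ for all $w\in V$ vanishing outside $J$, then $J$ is a front.*

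*Proof:* If such a $w$ satisfies $Q(w)=0$, then so does $|w|$. The even extension of $|w|$ therefore solves $\Delta|w|+|w|=0$ near $J$. By the strong maximum principle, $w$ either vanishes identically or has no zero in $J$, including $J\cap\partial\Omega$. So the kernel has dimension at most one.

By (5) the kernel contains every $\partial_iu\,\mathbf 1_J$. Hence $\nabla u=\varphi e$ on $J$, with $\varphi>0$ and a fixed vector $e\neq0$. In particular $J$ avoids the $i$-faces whenever $e_i\ne0$.

With each of its points, $J$ contains the whole section of $\overline\Omega$ through that point orthogonal to $e$. If two components $e_i,e_k$ were nonzero, this section would meet an $i$-face or a $k$-face. So $e$ is a coordinate direction, and $J$ is a slab across which $u$ passes monotonically between $-1$ and $1$. Now (3) gives $\lambda=0$ and the sine profile. □

**Lemma 3.2** *Let $u$ solve (3) in $\mathbb R^k\times D$, where $k\ge1$ and $D$ is a box or a point. Assume that $u=-1$ outside a bounded set and that $\mathcal I$ is nonempty and connected. Then there is $z\in\mathbb R^k$ such that $u(x',x'')$ is a nonincreasing function of $|x'-z|$ for each $x''$.*

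*Proof:* Fix a unit vector $e\in\mathbb R^k$. Let $u_t$ be the reflection of $u$ in $\{x'\cdot e=t\}$, and set $w_t=u-u_t$ on $\Sigma_t=\{x'\cdot e>t\}$. Since $\mu$ is monotone in $u$,

$$\int|\nabla(w_t)_+|^2\le\int(w_t)_+^2 .$$

The support of $(w_t)_+$ lies in a fixed bounded set. By Sobolev's inequality, $w_t\le0$ as soon as $\{w_t>0\}$ has sufficiently small measure.

Let $t_0$ be the least number such that $w_t\le0$ for all $t\ge t_0$. Suppose that $w_{t_0}<0$ on $\mathcal I\cap\Sigma_{t_0}$. Then at each point of $\Sigma_{t_0}$ either $w_{t_0}<0$ or $u=u_{t_0}=\pm1$. As $t\to t_0$, $u_t$ converges uniformly and the set $\{u_t=1\}$ converges in measure. Hence $|\{w_t>0\}|\to0$, contradicting the choice of $t_0$.

So $w_{t_0}$ has a zero in $\mathcal I\cap\Sigma_{t_0}$. By the strong maximum principle it vanishes on a component $K$ of this set. The union of $\overline K\cap\mathcal I$ and its mirror image is open and closed in $\mathcal I$, so it equals $\mathcal I$. Hence $u$ is symmetric about the plane and monotone on either side. The planes obtained for different $e$ all pass through the barycentre of $1+u$, which proves the claim. □

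**Theorem 3.1** *Let $u$ be a stable state in a box $\Omega\subset\mathbb R^d$, with arbitrary $\varepsilon$ and $m$. If $u$ is not lamellar, then $\mathcal I$ is connected and there is a possibly empty set $F\subset\{1,\dots,d\}$ such that:*

*i) $u$ is monotone in $x_i$ for each $i\notin F$;*

*ii) $u$ takes one and the same value $\pm1$ on all $i$-faces with $i\in F$;*

*iii) in the variables $x_F=(x_i)_{i\in F}$, $u$ is a monotone function of $|x_F-z|$ for some fixed $z$.*

*In particular $\int_\Omega|\nabla u|\le2|\partial\Omega|$ for every stable state which is not lamellar.*

*Proof:* Suppose that $\mathcal I$ has several components. Each of them carries a function $|\partial_iu|\mathbf 1_J$ with positive integral and $Q=0$. We can use it to correct the mean of any test function on another component without changing $Q$. So Lemma 3.1 applies to every component. Disjoint fronts are parallel, and hence $u$ is lamellar.

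Now let $\mathcal I$ be connected, and let $F$ be the set of those $i$ for which $\partial_iu$ changes sign. For $i\in F$ choose $t>0$ such that $w=(\partial_iu)_+-t(\partial_iu)_-$ has mean zero. Then $Q(w)=0$, and stability gives $Q(w,\zeta)=c\int\zeta$ for some $c$ and all $\zeta\in V$.

Thus the even extension of $w$ is analytic in a connected neighbourhood of $\mathcal I$. It agrees with $\partial_iu$ on an open set, hence on this whole neighbourhood. In particular $t=1$ and $\int_\Omega\partial_iu=0$.

The extension of $w$ is even across the $i$-faces, whereas $\partial_iu$ is odd. So $\mathcal I$ cannot meet these faces, and $u$ equals $1$ or $-1$ on each of them. The two values agree because $\int_\Omega\partial_iu=0$. Faces belonging to different indices intersect, which gives ii). We extend $u$ by this constant in the variables $x_F$ and apply Lemma 3.2 to $\pm u$ to get iii).

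Finally, $u$ has variation at most $4$ on each line parallel to an axis. This gives the bound on $\int|\nabla u|$. □

## 4 Classification in rectangles

Let $\Omega=(0,\ell_1)\times(0,\ell_2)$ and $\ell=\min\{\ell_1,\ell_2\}$. We denote the areas of the two phases by $M_\pm=\frac12(1\pm m)|\Omega|$.

**Theorem 4.1** *There is a universal constant $C$, and for every $\delta>0$ there is $\varepsilon_0(\delta)>0$, such that the following holds for all rectangles, all $m\in(-1,1)$ and all $\varepsilon\le\varepsilon_0\ell$.*

*Every stable state $u$ is lamellar, a droplet, or a grazing droplet. In the last case there are a sign, a point $z_0\in\partial\Omega$ and $\varrho\in\{\ell_1,\ell_2\}$ with $\varrho\le\ell+C\varepsilon$ such that*

$$\mathcal I\subset\{z:\ \big||z-z_0|-\varrho\big|\le C\varepsilon\},\qquad \Big|\pm u(z)-S\Big(\frac{\varrho-|z-z_0|}{\varepsilon}-\frac\pi2\Big)\Big|\le\delta\ \text{ in }\Omega,\tag{6}$$

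*and, with $k=1$ or $k=2$,*

$$\Big|M_\pm-\frac{k\pi}4\Big(\varrho-\frac{\pi\varepsilon}2\Big)^2\Big|\le\delta\varepsilon\ell .\tag{7}$$

The proof occupies the rest of this section.

### 4.1 Notation and reduction

We write $z=(x,y)$. For a rectangle $R=(0,a)\times(0,b)$ we set $p=(a,0)$, $q=(0,b)$ and $L=\min\{a,b\}$. We consider the following assumption.

$(\mathcal A)$ *The function $u$ is a stable state in $R$ which is nonincreasing and not constant in each of the variables $x,y$. Its interface is connected and contains the corner $q$.*

If $u$ has these monotonicity properties and $\mathcal I$ is connected, then analyticity and the strong maximum principle give

$$u_x<0\ \text{ in }\mathcal I\cap\{0<x<a\},\qquad u_y<0\ \text{ in }\mathcal I\cap\{0<y<b\}.\tag{8}$$

**Lemma 4.1** *Let $\varepsilon>0$ be arbitrary, and let $u$ be a stable state in $\Omega$ which depends on both variables and is not a droplet. Then, up to reflections, an exchange of the variables and a change of sign, one of the following holds with $R=\Omega$.*

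*i) $u$ satisfies $(\mathcal A)$.*

*ii) $u=-1$ on both vertical sides, its extension by $-1$ is even about a line $x=x_0$, and $u(x_0+x,y)$ satisfies $(\mathcal A)$.*

*Proof:* We apply Theorem 3.1. If $F=\{1,2\}$, then $u$ is a disc. If $F$ has one element, we pass to the half state described in ii). It has a connected interface, and it is stable because test functions can be extended evenly. We may therefore assume that $u$ is nonincreasing in both variables. It remains to exclude that both $u(p)$ and $u(q)$ lie in $\{\pm1\}$.

If $u(p)=u(q)=-1$, then $u=-1$ on the top and right sides. We reflect across the other two sides and extend by $-1$. Lemma 3.2 shows that $u$ is a droplet. The case $u(p)=u(q)=1$ is symmetric.

If $u(p)=-1$ and $u(q)=1$, then $\mathcal I$ avoids the vertical sides. By (8), $-u_x$ is a positive solution of $\Delta w+w=0$ on $\mathcal I$ with Neumann conditions. Hence $Q(\eta u_x)=\int u_x^2|\nabla\eta|^2$ for $\eta$ with compact support in $\mathcal I$, and $Q\ge0$ on $V$. By Lemma 3.1, $u$ depends on one variable only, a contradiction. The remaining case is symmetric. □

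From now on we assume $(\mathcal A)$ with $\varepsilon=1$ and $L$ large. The constants $c,C>0$ are universal, and $o(1)$ denotes a quantity which tends to zero uniformly as $L\to\infty$. We set

$$v=u+\lambda,\qquad A=\max v=v(0,0),\qquad B=-\min v=-v(a,b).$$

Both $A$ and $B$ are positive because $\int_{\mathcal I}v=0$. We do not yet know that $u$ attains both obstacles, so they could be small.

**Lemma 4.2** *i) If $z$ and $z+(8,8)$ lie in $\overline R$, then $u(z)=1$ or $u(z+(8,8))=-1$. In particular $|\mathcal I\cap B_r|\le Cr$ for every disc $B_r$.*

*ii) We have $cA\le B\le CA$. On every unit disc the $C^{1,1/2}$-norm and the $H^2$-norm of $v$ are at most $CA$.*

*iii) If $z\in\mathcal I$ and $v\le-B/2$ in $B_t(z)$, then $\sup_{B_t(z)}u\ge u(z)+Bt^2/8$.*

*iv) We have $\|\nabla u\|_\infty\ge cA$ and $\int_R|\nabla u|\ge cAL$.*

*Proof:* i) Otherwise the square spanned by the two points lies in $\mathcal I$. Its second Dirichlet eigenfunctions have mean zero and eigenvalue $5\pi^2/64<1$, contradicting (2). Note that i) places a contact point within distance $12$ of every point.

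ii) We have $|\Delta v|\le|v|\le\max\{A,B\}$ in $\mathbb R^2$. So the norm bounds follow from interior estimates once $A$ and $B$ are comparable. Suppose $B/A\to0$ along a sequence, and centre $v/A$ at a point where it equals $1/2$. Since $\Delta v\le B$, a subsequence converges locally uniformly to a nonnegative superharmonic function on $\mathbb R^2$. This function is constant. But within distance $12$ there is a point where $v/A\in\{1,-B/A\}$, a contradiction. The case $A/B\to0$ is symmetric.

iii) The function $u-B|\cdot-z|^2/8$ is subharmonic in $\{|u|<1\}\cap B_t(z)$. At points where $u=-1$ it is smaller than $u(z)$. So its maximum is attained on $\partial B_t(z)$.

iv) Let $z\in\mathcal I$. By symmetry assume that a point with $u=-1$ lies within distance $12$. Either the oscillation of $u$ on $B_{13}(z)$ is at least $B/2$, or iii) applies with $t=1$. In both cases it is at least $B/8$. By ii), $|\nabla u|\ge cA$ on a disc of radius $c$ in $B_{14}(z)$. Hence $\int_{R\cap B_{14}(z)}|\nabla u|\ge cA$.

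The union of the bottom and right sides is connected and contains a maximum point and a minimum point of $u$. It therefore meets $\mathcal I$. As $\mathcal I$ is connected and contains $q$, it contains at least $cL$ points at mutual distance at least $28$. Summing over these points gives the claim. □

### 4.2 A curvature estimate

We define

$$P=\tfrac12\big(|\nabla u|^2+v^2-B^2\big),\qquad \omega=\max P-\min P .$$

Since $P(a,b)=0$, we have $|P|\le\omega$. From (3) we obtain, almost everywhere,

$$P_x=u_yu_{xy}-u_xu_{yy},\qquad P_y=u_xu_{xy}-u_yu_{xx}.\tag{9}$$

**Lemma 4.3** *We have $\omega\le CA\|u_x\|_\infty/L\le CA^2/L$.*

*Proof:* Let $s=\|\nabla u\|_\infty/\|u_x\|_\infty\ge1$ and write

$$-(su_x+\mathrm iu_y)=Ze^{\mathrm i\alpha},\qquad 0\le\alpha\le\pi/2 .$$

Then $|\nabla u|\le Z\le CA$. Where $Z>0$, equation (9) gives

$$Z^2\nabla\alpha=s\,(P_y,-P_x).\tag{10}$$

By (8), $Z$ vanishes only on the contact sets and at the corners. The function $P$ takes finitely many values there. So for almost every $t\in(\min P,\max P)$ the set $\{P=t\}$ is a nonempty compact regular curve in $\{Z>0\}$. It meets $\partial R$ orthogonally because $\partial_\nu P=0$.

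By (10), $\nabla\alpha$ is tangent to this curve and does not vanish. Hence $\alpha$ is strictly monotone along each component. No component can be closed, so each has two ends on $\partial R$. There $\alpha\in\{0,\pi/2\}$, so $\alpha$ varies by exactly $\pi/2$ along the component. The coarea formula yields

$$\int_RZ^2|\nabla\alpha|^2=s\int_R|\nabla P||\nabla\alpha|\ge\frac\pi2\,s\,\omega .\tag{11}$$

For an upper bound we add the identities (5) for $su_x$ and $u_y$. This gives

$$Q(\eta Z)=\int_RZ^2\big(|\nabla\eta|^2-\eta^2|\nabla\alpha|^2\big).$$

Let $T=\int_RZ$ and $G(t)=T^{-1}\int_{R\cap\{x-y<t\}}Z$. By Lemma 4.2, $T\ge cAL$ and $0\le G'\le CA/T$. The two functions

$$\eta_1=\cos\big(2\pi G(x-y)\big),\qquad\eta_2=\sin\big(2\pi G(x-y)\big)$$

satisfy $\int_R\eta_iZ=0$. We apply (2) to $\eta_1Z$ and $\eta_2Z$ and add the results:

$$\int_RZ^2|\nabla\alpha|^2\le\frac{CA^2}{T^2}\int_RZ^2\le\frac{CA^3}{T}\le\frac{CA^2}L .$$

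The claim follows from (11) and $s\ge cA/\|u_x\|_\infty$. □

Consequently $|\nabla u|^2+v^2=A^2(1+O(1/L))$ everywhere, and $|v|=A(1+O(1/L))$ at all four corners. The transformation

$$u(x,y)\mapsto-u(a-y,b-x)\tag{12}$$

preserves $(\mathcal A)$, with $a$ and $b$ exchanged, and reverses the sign of $v(q)$. We may therefore assume $v(q)<0$.

The part of the top side which lies in $\mathcal I$ is then an interval starting at $q$. We call it the *neck* at $q$. On it $v^2\ge v(q)^2$, and hence $|\nabla u|^2\le2\omega$.

**Lemma 4.4** *The neck has length $o(1)$.*

*Proof:* Let $\sigma\in(0,1)$ be less than the length of the neck, and set $\zeta=(1-|z-q|/\sigma)_+$. On the support of $\zeta$ we have $u>-1$ by monotonicity. Also $v\le v(q)+\|\nabla u\|_\infty<A$ there, so $u<1$. Thus $\zeta\in V$, and $Q(\zeta)\le1$.

Integrating by parts, first in $R$ and then along the top side, we find

$$Q(u_y,\zeta)=\int_0^\sigma\zeta u_{yy}\,dx=\int_0^\sigma(-v\zeta+u_x\zeta_x)\,dx\ge\frac{A\sigma}4 .$$

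For $r\ge1$ let $\chi$ be a cut-off function with $\chi=1$ on $B_r(q)$, support in $B_{2r}(q)$ and $|\nabla\chi|\le2/r$. Set $w=-\chi u_y+\frac14A\sigma\zeta$. By (5) and Lemma 4.2 i),

$$Q(w)\le\frac{CA^2}r-\frac{A^2\sigma^2}{16}.$$

By Lemma 4.2 iv), one of the functions $w_0\in\{u_x,u_y\}$ satisfies $|\int w_0|\ge cAL$. So $w-tw_0$ has mean zero for some $|t|\le C_r/L$, where $C_r$ depends only on $r$. Since $Q(w_0)=0$ and $|Q(w,w_0)|\le C_rA^2$, stability gives $Q(w)\ge-C_rA^2/L$. Therefore $\sigma^2\le C/r+C_r/L$ for every $r\ge1$. □

If $p\in\mathcal I$, the same results hold at $p$ by symmetry. The neck at $p$ lies on the right side if $v(p)<0$, and on the bottom side if $v(p)>0$. If $p\notin\mathcal I$, that whole side lies in a contact set.

### 4.3 The shape of the interface

By (9), the rows of the symmetric matrix $\nabla u\otimes\nabla u-P\,\mathrm{Id}$ are curl free. Hence there is a stress function $\Psi\in C^2(\overline R)$ with

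$$D^2\Psi=\nabla u\otimes\nabla u-P\,\mathrm{Id},\qquad\Psi(0)=0,\quad\nabla\Psi(0)=0.\tag{13}$$

Since $\Psi_{xy}=0$ on $\partial R$, we have $\Psi_x=0$ on the left side and $\Psi_y=0$ on the bottom side. On the necks $|D^2\Psi|\le C\omega$.

We first exclude an almost straight interface which touches a wall.

**Lemma 4.5** *We have $v(p)<0$.*

*Proof:* Suppose $v(p)>0$. Outside two intervals of length at most $1$, we then have $u=-1$ on the top side and $u=1$ on the bottom side. So $A=1+\lambda$, $B=1-\lambda$, and $P=2\lambda$ on $\{u=1\}$. It follows that $|\nabla u|^2=1-u^2+O(1/L)$.

Consider

$$K(x)=\int_0^bu_xu_y\,dy=\Psi_x(x,b)-\Psi_x(x,0).$$

Its derivative is $2\lambda$ outside the two intervals and $O(\omega)$ inside them. As $K(0)=K(a)=0$, we get $|\lambda|a\le C\omega$ and then $K\le C\omega$. Since $u_xu_y\ge0$ in $R$, this implies

$$\int_{B_1(z)}|u_xu_y|\le C\omega\quad\text{for all }z\in\mathbb R^2 .\tag{14}$$

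By Hölder continuity, $\|u_xu_y\|_\infty=o(1)$.

Fix a small $t>0$ and let $L$ be large. By (8), each level set $\{u=\beta\}$ with $|\beta|\le1-t$ is a graph over $[0,a]$. Along it $|\nabla u|^2\ge t/2$, so $|u_x|=|u_y|$ is impossible. Since $u_x=0$ at $x=0$, we conclude that

$$u_y^2\ge t/4\quad\text{on }\{|u|\le1-t\}.$$

If $z$ and $z+(r,r)$ lie in $\{-1<u<-1+t\}$, then so does the square between them. There $\Delta u\ge1/2$, which forces $r^2\le32t$. The same holds near the value $1$. Hence $\{1-t<|u|<1\}$ has measure at most $C\sqrt t$ in each unit disc.

The function $|u_x|$ is a subsolution of $\Delta w+w=0$ in $\mathbb R^2$. We apply the local maximum estimate at a point $z$ where it attains its maximum $N>0$. With (14) and Lemma 4.3 this gives

$$N\le C\int_{B_1(z)}|u_x|\le C\Big(\frac\omega{\sqrt t}+N\sqrt t\Big)\le CN\Big(\frac1{L\sqrt t}+\sqrt t\Big).$$

This is false if first $t$ is chosen small and then $L$ large. □

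**Lemma 4.6** *We have $u(0)=1$, $b\le a+C$, $\mathcal I\subset\{\,\big||z|-b\big|\le C\}$ and*

$$\sup_{z\in R}\big|u(z)-S\big(b-\tfrac\pi2-|z|\big)\big|=o(1).$$

*Proof:* By Lemmas 4.4 and 4.5, $u=-1$ on the top and right sides outside necks of length $o(1)$. Integrating (13) along these sides shows that $h:=\nabla\Psi(a,b)$ satisfies $|h|=o(1)\,\omega$.

The set $\{u=-1\}$ is star-shaped about $(a,b)$, and $D^2\Psi=0$ on it. So on this set $\Psi$ agrees to first order with an affine function $\Psi_-$ of gradient $h$. Likewise $\Psi$ agrees to first order with $\Psi_+=-\lambda|z|^2$ on $\{u=1\}$.

*The size of $\lambda$.* Let $t_0$ be the largest $t$ with $u(t,t)=1$, or $t_0=0$ if there is none. Let $t_1\le L$ be the smallest $t$ with $u(t,t)=-1$. Then $t_1-t_0\le8$. Integrating (13) along the diagonal gives

$$h_1+h_2+4\lambda t_0=\int_{t_0}^{t_1}\big((u_x+u_y)^2-2P\big)dt\ge\frac{(A+B)^2}8-16\omega .$$

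Thus $\lambda t_0\ge cA^2$. In particular $t_0>0$, $u(0)=1$ and $A=1+\lambda$. Together with $2\lambda\le\omega$ we obtain

$$c/L\le\lambda\le C/L.\tag{15}$$

*Distance to the contact sets.* We claim that each $z=(x,y)\in\mathcal I$ is within distance $C$ of both contact sets. For $\{u=-1\}$ this follows from Lemma 4.2 i) and the shortness of the necks. For $\{u=1\}$ it follows from Lemma 4.2 i) if $x,y\ge8$, and from $u(0)=1$ if $x,y<9$.

Let $x<8$ and $y\ge9$, the remaining case being analogous. Suppose $u(0,y-9)<1$. Then $u(8,y-1)=-1$, and (13) gives

$$\int_0^8(u_x^2-P)(t,y-1)\,dt=h_1 .$$

Hence $1+u(0,y-1)\le C\sqrt\omega$. By monotonicity $1+u\le C\sqrt\omega$ on $B_1(z)$, contradicting Lemma 4.2 iii). So $u(0,y-9)=1$, which proves the claim.

*The annulus.* The second derivatives of $\Psi$ and $\Psi_\pm$ are bounded, so the claim implies $|\Psi_--\Psi_+|\le C$ on $\mathcal I$. We write

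$$\Psi_--\Psi_+=\lambda\big(|z-z_*|^2-r^2\big),\qquad z_*=-h/(2\lambda)=o(1).$$

From $q\in\mathcal I$ and (15) we obtain $r=b+O(1)$ and $\big||z|-b\big|\le C$ on $\mathcal I$. Inside this annulus $u=1$, and outside it $u=-1$. Since $\mathcal I$ meets the bottom side, $b\le a+C$.

*The profile.* Take a sequence of states with $L\to\infty$, and points $z_n\in\overline R$ at bounded distance from the annulus. We move $z_n$ to the origin. Along a subsequence, $z_n/|z_n|\to e$, the rectangles converge to a plane, half plane or quadrant $R_\infty$, and the states converge in $C^1_{loc}$ to some $u_\infty$. A left or bottom side of $R_\infty$ is parallel to $e$. A top or right side is orthogonal to $e$, and $u_\infty=-1$ on it.

Where $|u_\infty|<1$, we have $\Delta u_\infty=-u_\infty$ and $|\nabla u_\infty|^2=1-u_\infty^2$. By the identity (10) with $s=1$, the direction of $\nabla u_\infty$ is locally constant. So each component of $\{|u_\infty|<1\}$ is a strip carrying the sine profile.

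At least one such strip meets $R_\infty$, because $u$ has a zero on the ray through $z_n$. A strip contained in $R_\infty$ is orthogonal to $e$ by the annulus bound. A strip which crosses a left or bottom side is orthogonal to $e$ by the Neumann condition. By monotonicity there is only one strip. Therefore

$$u_\infty(z)=S(\beta-e\cdot z)\quad\text{in }R_\infty$$

for some $\beta\in\mathbb R$.

By (13), $\Psi-\Psi_+$ converges to a function with Hessian $\nabla u_\infty\otimes\nabla u_\infty$ which vanishes for large negative $e\cdot z$. Since $(S')^2$ is even and has integral $\pi/2$, this function equals $\frac\pi2(e\cdot z-\beta)$ for $e\cdot z\ge\beta+\pi/2$.

At a limit of points with $u=-1$ it agrees to first order with the limit of $\Psi_--\Psi_+$, which is affine. Hence the circles $|z-z_*|=r$ converge to the line $e\cdot z=\beta$. As the points $z_n$ were arbitrary and $z_*\to0$, we have proved

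$$\sup_R|u-S(r-|z|)|=o(1).$$

Finally take $z_n=q$. From $u(q)\to-1$ we get $r\le b-\pi/2+o(1)$. By Lemma 4.2 iii), the limit is not identically $-1$ in any neighbourhood of this corner. This gives $r\ge b-\pi/2-o(1)$. □

*Proof of Theorem 4.1:* Suppose first that $u$ depends at most on $x$ and is not lamellar. By Theorem 3.1, $\mathcal I=J\times[0,\ell_2]$ for an interval $J$. On $J$ we have $v''+v=0$, with $v'=0$ at both ends. For $\ell\ge8$ it follows that $J$ contains an interval $(x_0,x_0+2\pi)$ or, up to reflection, equals $[0,\pi)$.

Let $f=\sin((x-x_0)/2)$ or $f=\cos(x/2)$ on this interval, and $f=0$ elsewhere. Then $w=f(x)\cos(\pi y/\ell_2)$ has mean zero and

$$Q(w)=\Big(\frac14+\frac{\pi^2}{\ell_2^2}-1\Big)\|w\|^2<0 .$$

So $u$ is not stable.

Every stable state which is not explicit is therefore covered by Lemma 4.1. In case i) we apply Lemma 4.6, after (12) if necessary. In case ii) the half state has $u(p)=-1$. By Lemma 4.5 and (12), $v(p)$ and $v(q)$ always have the same sign, so Lemma 4.6 applies to the half state directly. This proves (6) in both cases.

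The two functions compared in (6) differ only on a set of area $O(\ell)$. Moreover $\frac12(1+S(r-|z|))$ has integral $\pi r^2/4+O(1)$ over a quadrant. Since $b\le a+C$, the right side of $R$ cuts off an area of at most $O(\sqrt\ell)$ from its support. This gives (7), with $k=1$ in case i) and $k=2$ in case ii). □

## 5 Consequences

### 5.1 The stable states of a given mass

**Corollary 5.1** *Fix a rectangle and $m\in(-1,1)$. For all sufficiently small $\varepsilon$, the solutions of $(\mathbf S_m)$ are exactly the lamellar states of mean value $m$ and the following droplets of the phase $\pm1$:*

*i) discs and quarter discs, if $M_\pm<\pi\ell^2/4$;*

*ii) half discs on a side of length $\ell_i$, if $M_\pm<\frac\pi2\min\{\ell_i/2,\ell_{3-i}\}^2$.*

*Each of these droplets is unique up to the position of its centre.*

*Proof:* We apply Theorem 4.1 with a small fixed $\delta$. Then (7) requires

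$$c\,\varepsilon\ell\le\frac{k\pi}{4}\varrho^2-M_\pm\le C\varepsilon\ell .$$

For fixed $m$ this fails when $\varepsilon$ is small. So the stable states are the explicit ones.

The outer radius of a droplet strictly exceeds the radius of the sharp droplet with the same phase area, and it does so by at most $C\varepsilon$. This gives the conditions in i) and ii). Uniqueness follows from Lemma 2.1. □

**Remark 5.1** *In a square, condition ii) holds for one of the phases exactly if $|m|>1-\pi/4\approx0.215$. The random data in [2, Section 5.3.2] have $|m|\le0.1$. Half discs do not fit in that range, which explains their absence from the list in [2].*

**Corollary 5.2** *There is a universal $\varepsilon_1>0$ such that, for every rectangle, every $m$ and every $\varepsilon\le\varepsilon_1\ell$, all global minimizers of $E$ on $\mathcal K_m$ are explicit.*

*Proof:* Let $u$ be a grazing droplet. We integrate the inequality $E(u)\ge\int|\nabla u|\sqrt{1-u^2}$ along rays from $z_0$. By (6) this gives $E(u)\ge(\pi^2/4-o(1))\ell$.

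Both phases have area at least $c\ell^2$. Hence there is a single front of length $\ell$ with the same mass. Its energy is $\pi\ell/2$, which is smaller. □

### 5.2 Grazing droplets exist

The third alternative in Theorem 4.1 cannot be dropped for any small $\varepsilon$.

**Theorem 5.1** *Let $\ell>j\varepsilon$, and let $m_*$ be the mean value of a quarter disc $U_*$ of the phase $+1$ with outer radius $\ell$. For every $m>m_*$ sufficiently close to $m_*$, the energy has a local minimizer on $\mathcal K_m$ which is not explicit.*

*Proof:* By Theorem 2.1, $U_*$ is the only minimizer of $E$ on $\mathcal K_{m_*}$ within some closed $L^2$-ball around $U_*$. Let $u_m$ minimize $E$ on the intersection of this ball with $\mathcal K_m$.

Comparison with $(1-t)U_*+t$ gives $\limsup E(u_m)\le E(U_*)$ as $m\searrow m_*$. By compactness and lower semicontinuity, $u_m\to U_*$ in $L^2$. So $u_m$ eventually lies in the interior of the ball and is a local minimizer.

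The only explicit states near $U_*$ are quarter discs of the same phase at the same corner. Indeed, lamellar states depend on one variable, and any other possible centre of a droplet has distance at least $j\varepsilon$ from that corner. By the monotonicity shown in Lemma 2.1, these quarter discs have mean value at most $m_*$. Hence $u_m$ is not explicit. □

### 5.3 Conclusions

For a fixed rectangle and mass and for small $\varepsilon$, all stable states of (1) are given by trigonometric or Bessel functions. Each free state lies in a family which attracts an open set of initial data. Uniformly in the mass, the only further stable states are grazing droplets.

Three questions remain open. The constant $\varepsilon_0$ is obtained partly by compactness, so we do not know whether Theorem 4.1 covers the value $\varepsilon=1/(16\pi)$ used in [2], although Theorem 3.1 and Lemma 4.1 do. We have not determined the number of grazing droplets or the exact width of their windows. Finally, we have not shown that almost every solution of (1) tends to a stable state.
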